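# From approximate to exact metric regularity for square Lipschitz systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n\ge3$, let $F_0:\mathbb R^n\to\mathbb R^n$ be Lipschitz, and let $\rho\ge0$ be a Lipschitz tolerance. Suppose that segments which are long compared with $\rho$ can be lifted through $F_0$ with error $O(\rho)$, along uniformly Lipschitz paths on which $\rho$ drops by at most a fixed factor. We prove that $F_0$ is then within $O(\rho)$ of a Lipschitz, globally metrically regular map. We deduce characterizations of the self-maps of $\mathbb R^n$ at bounded distance from such a map, and of the closed sets on which such a map can take arbitrary Lipschitz values. In particular, in dimension at least three, a metrically regular inclusion $0\in f(x)+G(x)$ with $f$ linear and $G$ maximal monotone can have a whole hyperplane of solutions.

## 1. Introduction

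Our starting point is the generalized equation

$$0\in f(x)+G(x),\tag{1}$$

with a smooth function $f:\mathbb R^n\to\mathbb R^n$ and a set-valued map $G$ of $\mathbb R^n$ into itself. Geoffroy, Hilout and Piétrus [9] solve it by the iteration

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+\tfrac12\nabla^2f(x_k)(x_{k+1}-x_k)^2+G(x_{k+1}).\tag{2}$$

Their main hypothesis amounts to metric regularity of $F=f+G$, and it yields one cubically convergent sequence. To control all nearby sequences they also assume that the solution is isolated. This raises the question of how much metric regularity restricts a system with as many equations as unknowns.

Earlier results point to rigidity. For variational inequalities over polyhedra, Dontchev and Rockafellar [5] showed that it forces local uniqueness. Fusek [8] showed that it forces isolated solutions when $F$ is Lipschitz and directionally differentiable. Bates, Johnson, Lindenstrauss, Preiss and Schechtman [2] call a Lipschitz, globally metrically regular map a *Lipschitz quotient*, and prove that such a self-map of the plane has discrete fibres. The same has been conjectured in $\mathbb R^n$ (see [10]), which would make these maps branched covers [11].

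Flexibility was known in two other settings. Csörnyei [4] collapsed a plane by a Lipschitz quotient $\mathbb R^3\to\mathbb R^2$, where there is a spare dimension. Wilson [14] and Walsh [13] constructed wild open maps between manifolds of equal dimension, without metric estimates.

Here we prove a flexibility theorem for square systems with $n\ge3$. The Lyusternik–Graves argument derives exact solvability from approximate solvability at all small scales. Theorem 3.1 needs approximate solvability only at one scale $\rho(x)$ at each point, and pays for this by changing the map by $O(\rho)$. The tolerance may vary and may vanish, and the constants do not depend on its size. It follows that:

- a self-map of $\mathbb R^n$ is at bounded distance from a Lipschitz quotient exactly when it is a coarse quotient;
- all Lipschitz maps on a closed set extend to Lipschitz quotients exactly when the complement of the set satisfies a John condition;
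- if $s,t>0$ and $s+t<n$, solution sets of dimension $s$ can occur for a $t$-dimensional set of right-hand sides.

Thus the discreteness conjecture fails, and the isolation hypothesis of [9] cannot be dropped even for maximal monotone $G$. We do not settle the narrower case in which $G$ is the normal cone map of a convex set.

The proof borrows Alexander's construction of branched covers [1] and standard surgery on branch sets (compare [3], and the pillows of [6]). Its main ingredient is a self-similar cell that makes a fold open without accumulating distortion.

Section 2 contains three lemmas and our assumptions. Section 3 proves the theorem and its corollaries.

## 2. Preliminaries and standing assumptions

We use the maximum norm, write $Q(x,r)$ for the closed cube of radius $r$, and assume $n\ge3$.

**Definition 2.1.** A map $F:\mathbb R^n\to\mathbb R^m$ is an *$L$-Lipschitz quotient* if it is $L$-Lipschitz and

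$$\operatorname{dist}(x,F^{-1}(y))\le L|F(x)-y|\quad\text{for all }x,y.\tag{3}$$

It is *$L$-open at $x$* if $F(Q(x,Lt))\supset Q(F(x),t)$ for arbitrarily small $t>0$.

**Lemma 2.1.** *A continuous map that is $L$-open at every point satisfies (3). If a continuous map satisfies (3), every unit-speed ray from $F(x)$ has an $L$-Lipschitz lift starting at $x$.*

*Proof.* Let $y_t$ run from $F(x)$ to $y$ at unit speed. The set of $t$ with $y_t\in F(Q(x,Lt))$ is closed and contains $0$. By openness its maximum is the final time. For the second claim, lift the ray in small steps and apply the Arzelà–Ascoli theorem. □

We often use the following elementary fact. Suppose a map on a convex set agrees with a Lipschitz map $\pi$ off an open set $U$, is uniformly locally Lipschitz on $U$, and differs from $\pi$ by $O(\operatorname{dist}(\cdot,U^c))$. Then it is Lipschitz.

The *double* of a cube $D$ consists of an upper sheet $D^+$ and a lower sheet $D^-$ glued along $\partial D$, the *fold*. To *cross-glue* two copies of an open set along a smooth $(n-1)$-disc $\Delta$, cut both along $\Delta$ and join each side of one cut to the opposite side of the other. Near the rim of $\Delta$ the result is a branched double cover. Such spaces have a projection $\pi$ to $\mathbb R^n$, and lengths in them are measured through $\pi$.

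**Lemma 2.2.** *(a) Let $E\subset\operatorname{int}D$ be a convex body. The double of $D$, with $\operatorname{int}E$ removed from $D^+$, has a bi-Lipschitz homeomorphism onto $E$ that fixes $\partial E$. It reverses the orientation of $D^+$ and is a homothety near a point of $D^-$. The constants are uniform if the inradius of $E$ and $\operatorname{dist}(E,\partial D)$ are comparable with the size of $D$.*

*(b) Cross-glue an open set $W\subset\mathbb R^n$ to the upper sheet of a double along a flat round disc. The resulting space has a bi-Lipschitz homeomorphism onto $W$. It is the identity on $W$ outside any prescribed neighbourhood of the disc, and is affine near a point of $D^-$.*

*Proof.* (a) Take rays from the centre of a largest cube in $E$. Suppose a ray leaves $E$ and $D$ at distances $a<b$. The path that runs out along $D^-$ and back along $D^+$ to $\partial E$ has length $2b-a$. Map it onto $[0,a]$ by an increasing function with two linear pieces, the first independent of the ray. The claim follows because $a$ and $b$ are Lipschitz functions of the direction.

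(b) Open both cuts into a thin convex double cone $E$. Apply (a), and then reflect $E$ in the hyperplane of the disc. □

The next lemma prevents distortion from accumulating. Put $\Sigma=\{1<|x|<2\}$ and $\delta(x)=\operatorname{dist}(x,\Sigma^c)$.

**Lemma 2.3.** *There is $c_n>0$ with the following property. Let $e_i:Q(0,3)\to\Sigma$ be embeddings with disjoint images, let $\varepsilon_i>0$ satisfy $\sum\varepsilon_i^n\le c_n$, and suppose that for some $a\ge1$:*

- *$e_i/\varepsilon_i$ is locally $a$-bi-Lipschitz, and $\varepsilon_i/a\le\delta\le a\varepsilon_i$ on the image of $e_i$;*
- *$e_i$ is affine and orientation-preserving on a cube $Q(b_i,1/a)\subset Q(0,1)$.*

*Then there are points $q_i$ and a bi-Lipschitz homeomorphism $\Theta$ of $\mathbb R^n$, equal to the identity off $\Sigma$, such that $\Theta(e_i(x))=q_i+\varepsilon_ix$ on $Q(0,2)$.*

*Proof.* Put $p_i=e_i(b_i)$. The cubes $Q(p_i,\varepsilon_i/a^2)$ are disjoint. We first move the $p_i$ to points $q_i$ for which the cubes $Q(q_i,3\varepsilon_i)$ are disjoint and lie in $\Sigma$.

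Take $\Lambda\ge20a$ large, and call $i$ *small* if $\Lambda\varepsilon_i\le1/10$. For small $i$, push $p_i$ radially away from the nearer boundary component, to a point $p_i^*$ with $\delta(p_i^*)=\Lambda\varepsilon_i$. We choose $q_i\in W_i=Q(p_i^*,\Lambda\varepsilon_i/10)$ in order of decreasing $\varepsilon_i$.

If an earlier cube $Q(q_j,6\varepsilon_j)$ meets $W_i$, comparison of $\delta$ gives $\varepsilon_j\le2\varepsilon_i$, and hence $|p_j-p_i|\le5\Lambda\varepsilon_i$. These $p_j$ are $\varepsilon_i/a^2$-separated and lie within $2a\varepsilon_i$ of $\partial\Sigma$. So there are $O(\Lambda^{n-1})$ of them, and for large $\Lambda$ their cubes cover less than half of $W_i$. Fix such a $\Lambda$.

On the path $p_i(t)=(1-t)p_i+tq_i$ we have $\varepsilon_i/a\le\delta\le1.1\Lambda\varepsilon_i$. We also require

$$|p_i(t)-p_j(t)|>\beta(\varepsilon_i+\varepsilon_j),\qquad 0\le t\le1.$$

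For small $\beta$, only boundedly many earlier $j$ can violate this. A violation can occur only for $t$ bounded away from $0$. It then places $q_i-q_j$ within $O(\beta\varepsilon_i)$ of the line $\mathbb R(p_i-p_j)$. So for small $\beta$ both requirements on $q_i$ can be met.

Let $\chi$ be a smooth function supported in $Q(0,1)$ and equal to $1$ on $Q(0,1/2)$. The vector field

$$\sum_{i\text{ small}}\chi\Big(\frac{x-p_i(t)}{\beta\varepsilon_i}\Big)(q_i-p_i)$$

is uniformly Lipschitz and vanishes outside $\{0<\delta<1/5\}$. Its flow translates $Q(p_i,\beta\varepsilon_i/2)$ to $Q(q_i,\beta\varepsilon_i/2)$.

Finitely many indices are not small. If $c_n$ is small, a volume count places their cubes $Q(q_i,3\varepsilon_i)$ disjointly in $\{\delta>1/5\}$, largest first. Before applying the flow, move these $p_i$ to the $q_i$ by a diffeomorphism that is a translation near each of them. It can be chosen with compact support in the connected open set $\Sigma\setminus\{p_j:j\text{ small}\}$. The composite $\Theta_2$ is bi-Lipschitz and translates every $Q(p_i,\beta'\varepsilon_i)$ to $Q(q_i,\beta'\varepsilon_i)$, for one $\beta'>0$.

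Next take a self-homeomorphism of $Q(0,3)$ that fixes the boundary and equals $b_i+\mu x$ on $Q(0,2)$, and conjugate it by $e_i$. This changes $e_i$ on $Q(0,2)$ into $p_i+\mu\varepsilon_iA_ix$, with $A_i$ in a compact subset of $GL^+(n)$. Each $A_i$ is a product of two exponentials of uniformly bounded matrices. For small $\mu$, two linear flows cut off in $Q(p_i,\varepsilon_i/a^2)$ therefore remove $A_i$. Let $\Theta_1$ perform these operations for all $i$, with $2\mu<\beta'$.

Finally, let $\Theta_3$ expand $Q(q_i,2\mu\varepsilon_i)$ homothetically to $Q(q_i,2\varepsilon_i)$ inside $Q(q_i,3\varepsilon_i)$. Both $\Theta_1$ and $\Theta_3$ consist of uniformly bi-Lipschitz maps with disjoint supports. Take $\Theta=\Theta_3\Theta_2\Theta_1$. □

Given numbers $\lambda\ge1$ and $T>0$, we assume the following.

**(A0)** $F_0:\mathbb R^n\to\mathbb R^n$ is $\lambda$-Lipschitz.

**(A1)** $\rho:\mathbb R^n\to[0,\infty)$ is $1$-Lipschitz.

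**(A2)** For each $x$ there is $\ell>T\rho(x)$ such that, for each unit vector $v$, some $\lambda$-Lipschitz path $\gamma:[0,\ell]\to\mathbb R^n$ with $\gamma(0)=x$ satisfies

$$\rho(\gamma(t))\ge\rho(x)/\lambda,\qquad |F_0(\gamma(t))-F_0(x)-tv|\le\lambda\rho(\gamma(t)).$$

For $\rho\equiv0$, Lemma 2.1 shows that (A2) is metric regularity itself. Where $\rho>0$, the map $F_0$ may fold or be locally constant.

## 3. Correction analysis

Our main result is the following.

**Theorem 3.1.** *For $n\ge3$ and $\lambda\ge1$ there are $T$ and $L$, depending only on $n$ and $\lambda$, such that under (A0)–(A2) there is an $L$-Lipschitz quotient $F:\mathbb R^n\to\mathbb R^n$ with*

$$|F(x)-F_0(x)|\le L\rho(x)\quad\text{for all }x.$$

We shall replace $F_0$ by a map whose only defects are folds. We then attach small doubles that cover the values beyond these folds. Each new fold is enclosed in a copy of one standard cell, and the cell is repaired by the same procedure. We begin with some notation.

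**Sites.** Let $Y$ be an $n$-manifold with a local homeomorphism $\pi:Y\to\mathbb R^n$, which gives $Y$ an orientation and a length metric. Let $d(p)$ be the largest radius of an open cube about $\pi(p)$ that lifts homeomorphically to a neighbourhood of $p$. We suppose $d$ finite. It is the intrinsic distance to the boundary, and so is $1$-Lipschitz.

Let $M$ be a power of $2$ and $\nu$ a function on $[1,\infty)$. A *site system of type $(M,\nu)$* is a family of sites $s=(p_s,h_s)\in Y\times2^{\mathbb Z}$ with

$$c_s:=\pi(p_s)\in(h_s/M)\mathbb Z^n,\qquad h_s/M\le d(p_s)\le Mh_s,$$

and with two further properties.

**(S1)** For each $s$ and $A\ge1$, at most $\nu(A)$ sites $s'$ are *$A$-close* to $s$. This means that $h_s/A\le h_{s'}\le Ah_s$ and $\operatorname{dist}(p_s,p_{s'})\le Ah_s$.

**(S2)** If $10h_s\le|y-c_s|\le11h_s$, there is a site $s'$ with $|y-c_{s'}|\le6h_{s'}$, and a path (a *route*) from $p_s$ to $p_{s'}$. The route has length at most $Mh_s$, satisfies $h_s/M\le d\le Mh_s$, and projects into one of the cubes

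$$(\alpha)\quad Q(c_s,\,|y-c_s|-h_s/M),\qquad\qquad(\beta)\quad Q(c_{s'},\,9h_{s'}).$$

**The cell.** Let $K$ be large with $K-8\in16\mathbb Z$. Put $D=Q(0,K)$ and $D^\circ=Q(0,K-8)$. In the double of $D$, keep $D^-$ and the *collar* $D^+\setminus\operatorname{int}D^\circ$.

Tile the facets of $D^\circ$ by $(n-1)$-cubes of side $32$. At the centre of each tile take coordinates $(x_1,x'',x_n)$ parallel to the axes, with $x_n$ pointing outwards. A *tentacle* is the union of three boxes:

$$\begin{aligned}
\text{stem: }&[-7,-5]\times[-1,1]^{n-2}\times[-4,0],\\
\text{arm: }&[-5,-3]\times[-1,1]^{n-2}\times[-4,-2],\\
\text{body: }&[-3,100]\times[-100,100]^{n-1}.
\end{aligned}$$

For each tile, take separate copies of this tentacle and of its reflection in $x_1=0$. Glue them to the collar along the top faces of their stems, and nowhere else. The result is the *cell* $\mathcal C$. Its projection $\pi$ takes values in $Q(0,K+100)$ and has multiplicity bounded in terms of $n$.

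Thicken the collar inwards and the tentacles on all sides by $1/4$, ending the stems at the new collar. This gives a larger cell $\hat{\mathcal C}$. Since $\mathcal C$ is a collared ball with balls attached along boundary discs, there is a piecewise linear embedding $\varphi:Q(0,3)\to\hat{\mathcal C}$ with

$$\varphi(Q(0,2))=\mathcal C,\qquad\varphi(Q(0,1))=D^-$$

(see [12, Chapters 2–3]).

The section $x_n=-1$ of a stem of $\hat{\mathcal C}$ is its *neck*. It divides the tentacle into a *root*, next to the collar, and a *tip*. In the same hyperplane fix a *paddle*: a smooth convex disc that contains the neck in its interior and lies in $(-8,-4)\times(-2,2)^{n-2}$. It meets the tentacle only in the neck.

The first proposition places copies of the cell at every site.

**Proposition 3.1.** *Given $(M,\nu)$, there is an integer $N$, and for every sufficiently large $K$ a constant $L$, with the following property. For a site system of this type and each index $i=(s,k)$ with $1\le k\le N$, write $p_i,h_i,c_i$ for the data of $s$, and put*

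$$r_i=\Big(10+\frac{k}{N+1}\Big)h_i,\qquad\varepsilon_i=\frac{r_i}K,\qquad S_i(y)=c_i+\varepsilon_iy,\qquad D_i=S_i(D).$$

*There are a map $g:Y\to\pi(Y)\cup\bigcup D_i$ and orientation-preserving embeddings $e_i:\hat{\mathcal C}\to Y$, with disjoint and locally finite images, such that:*

*(a) $g$ is locally $L$-Lipschitz, and $|g-\pi|\le Ld$.*

*(b) $g\circ e_i=S_i\circ\pi$. Locally $e_i$ multiplies distances by a factor between $\varepsilon_i/L$ and $L\varepsilon_i$, and it is affine on a cube of radius $1/L$ in $D^-$. On its image, $\operatorname{dist}(\cdot,p_i)\le Lh_i$ and $d\ge h_i/L$.*

*(c) If $p\notin\bigcup e_i(D^-)$, every $y$ near $g(p)$ has a $g$-preimage within $L|y-g(p)|$ of $p$.*

*(d) Every $p$ is within $Ld(p)$ of a point $p'\notin\bigcup e_i(\mathcal C)$ with $g(p')=\pi(p)$.*

*(e) $S_i(Q(0,K+101))$ is covered by cubes $D_j$ whose sites are $L$-close to that of $i$.*

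*Proof.* In Steps 1–3, implicit constants depend only on $n,M,\nu$. We choose a large constant $A$, then $N$, then $K$. Let $P_i$ be the double of $D_i$. The $i$-th cell will have its lower sheet, collar and roots in $P_i$, and its tips on other doubles.

*Step 1: assigning the tips.* A *request* $\omega$ consists of an index $i$ and a tentacle. Let $y_\omega\in\partial D_i$ be the image under $S_i$ of the point $(0,0,8)$ in the coordinates of that tentacle. The box $B_\omega=Q(y_\omega,110\varepsilon_i)$ contains the images of the tentacle and of its paddle. Apply (S2) to $y_\omega$ to obtain a site $s'$ and a route. The scales $h_i$ and $h_{s'}$ differ by a factor of at most $M^2$.

Two requests *conflict* if they have the same $s'$ and their points are within $Ah_{s'}/K$ of each other. By (S1), the requests sent to $s'$ come from $O(1)$ sites. The $N$ cubes at one site have boundaries spaced $h_i/(N+1)$ apart. For large $K$, at most one of them therefore contributes conflicts with a given request, and it contributes $O(A^{n-1})$.

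So the number of conflicts is bounded independently of $N$ and $K$. Choose an even $N$ above this bound. By greedy colouring, assign to each request an index $j(\omega)$ at $s'$, with different indices for conflicting requests. The boxes assigned to $P_j$ then lie in $Q(c_j,7h_j)$ and are at least $(A-O(1))h_j/K$ apart. We call these boxes, together with the collar, roots and paddles of $P_j$ itself, the *reserved sets* of its upper sheet.

*Step 2: attaching the doubles.* Call two indices *neighbours* if one of their sites is $A_0$-close to the other. Choose $A_0=A_0(M)$ so large that any two indices involved in the same request, in requests sharing a double, or in requests with nearby routes are neighbours. Each index has $O(1)$ neighbours.

A family of objects indexed by $i$ has *finite type* if the normalizations $y\mapsto(y-c_i)/h_i$ take it into a finite list depending only on $n,M,\nu,K$. By the lattice condition, the configurations of neighbouring cubes and reserved sets have finite type. Replace the routes by nearby polygonal paths on a fine lattice, and enlarge $M$ in their clearance bounds. Their projections then have finite type too. We always make identical choices for identical normalized data. This preserves finite type, and it is the source of the uniform constant $L$.

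Colour the indices with finitely many positive integers, so that indices with a common neighbour receive different colours. If $i$ has colour $m$, let the *slit* $\Delta_i$ be the round disc of radius $h_i/K$, parallel to $y_n=0$, whose centre is $c_i$ shifted by $3^{-m}h_i/K$ in the last coordinate.

For large $K$, the slits of the neighbours of any index are disjoint in $\mathbb R^n$. Indeed, distinct centres $c_j$ are $\gtrsim h_i$ apart, and equal centres give different heights. Since $N+1$ is odd, these centres are also at distance $\gtrsim h_i/N$ from the boundaries of all neighbouring cubes. Thus the slits are far from the boxes, compared with the size of either.

Cross-glue $Y$, near $p_i$, to the upper sheet of $P_i$ along $\Delta_i$, for every $i$. Call the result $X_0$. Lemma 2.2(b) gives a uniformly locally bi-Lipschitz homeomorphism $X_0\to Y$, equal to the identity outside small disjoint neighbourhoods of the slits.

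*Step 3: choosing arcs.* Fix a request $\omega$ from $i$, and put $j=j(\omega)$ and $h=h_i$. Put $(u,v)=(i,j)$ in case $(\alpha)$ and $(u,v)=(j,i)$ in case $(\beta)$. In both cases the projected route has depth $\gtrsim h$ in $D_u$, and $c_v$ has depth $\gtrsim h$ in $D_i\cap D_j$. Here depth means distance to the complement.

We construct a smooth embedded arc $\gamma_\omega\subset\mathbb R^n$ from the rim of $\Delta_u$ to the rim of the paddle of $\omega$, with these properties.

1. It crosses $\Delta_v$ once, transversally. Apart from this crossing and its endpoints, it misses that paddle and all neighbouring slits.
2. Before the crossing it lifts to $Y$ along the route from $p_u$ to $p_v$. There it stays in $D_u$ and avoids the reserved sets of $P_u$.
3. After the crossing it stays in $D_i\cap D_j$ and avoids the reserved sets of both doubles, except that it enters $B_\omega$ and ends on the paddle. It misses the tentacle.
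4. Arcs of distinct requests from neighbouring indices are disjoint.

For the first part, follow the route and make a detour around each box of $P_u$ that it meets. The boxes are disjoint and have size $O(h/K)$, which is much smaller than the clearance of the route.

For the second part, let $z$ be the image of $(-9,0,-101)$ in the coordinates of the tentacle. Follow the segment $[c_v,z]$, go up to $(-9,0,-1)$, and proceed in the $x_1$-direction to the paddle. In these coordinates the segment has $x_n\le-101$ and depth at least $7$ in $D^\circ$. So this path misses the tentacle, the collar, and the other roots and paddles of $P_i$.

It remains to avoid the other boxes of $P_i$ and $P_j$. For large $A$, a box of one double meets at most one box of the other. These boxes can therefore be enclosed in disjoint cubes of size $O(h/K)$, all at distance $\gtrsim Ah/K$ from $z$. By concavity, a point $y\in[c_v,z]$ has depth $\gtrsim|y-z|$ in $D_i$, and it has depth $\gtrsim h$ in $D_j$. For large $A$, detours around the enclosing cubes therefore meet no other reserved set. Small detours around the slits give property 1.

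Since $n\ge3$, the starting point can be moved along the rim of $\Delta_u$, and general position makes the arc embedded and disjoint from finitely many given arcs. Colour the requests with finitely many colours so that requests from neighbouring indices differ. Choosing the arcs one colour at a time gives property 4 and preserves finite type.

*Step 4: extending the slits.* Thicken $\gamma_\omega$ to a narrow $(n-1)$-dimensional band. Together with $\Delta_u$ and the paddle it forms a smooth disc $\Delta'$. Stretching along the band gives a diffeomorphism $\psi_\omega$ that carries $\Delta_u$ onto $\Delta'$ and is supported in a thin ball neighbourhood $V_\omega$ of the arc and the paddle.

The space $X_0$ contains two copies of $V_\omega$, cross-glued along $\Delta_u\cap V_\omega$. One lies on $P_u$. The other follows the route in $Y$, passes through $\Delta_v$, and continues on $P_v$. By Step 3 and finite type, we can take these pairs of copies disjoint for different requests, with the $V_\omega$ and $\psi_\omega$ of finite type.

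Replace each pair by two copies of $V_\omega$ cross-glued along $\Delta'\cap V_\omega$. Call the new space $X$. The maps $\psi_\omega$ induce a homeomorphism $X_0\to X$. Combined with Step 2, this gives a uniformly locally bi-Lipschitz homeomorphism $H:X\to Y$.

Near the paddle of $\omega$, the two copies lie on $P_i$ and $P_j$. Thus in $X$ the root on $P_i$ is joined along the neck to the tip on $P_j$. No other cut meets a collar, root or tip. Hence $X$ contains disjoint copies of $\hat{\mathcal C}$ with projections $S_i\circ\pi$. Let $e_i$ be the resulting embeddings followed by $H$, and put $g=\pi\circ H^{-1}$.

All changes associated with $i$ take place within $O(h_i)$ of $p_i$, where $d$ is comparable with $h_i$. With Lemma 2.2(b), this gives (a) and (b). Local finiteness follows from (S1). Off the lower sheets, $\pi:X\to\mathbb R^n$ is locally a homeomorphism or a branched double cover, which gives (c). Every point of $Y$ retains a copy in $X$ outside the cells, which gives (d). Finally, a point of $S_i(Q(0,K+101))\setminus D_i$ is within $O(h_i/K)$ of some $y_\omega$, and so belongs to $D_{j(\omega)}$. This is (e). □

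We next fill the cells. Let $\pi$ be a Lipschitz map on $\mathbb R^n$ or on a cube. Let $Y$ be an open subset of $\mathbb R^n$ on which $\pi$ is uniformly locally bi-Lipschitz, so that $d$ is comparable with $\operatorname{dist}(\cdot,Y^c)$. Let $g$ and the $e_i$ satisfy (a)–(e).

For a Lipschitz map $\Phi:\mathcal C\to\mathbb R^n$ that agrees with the projection on $D^-\cup\partial\mathcal C$, define the *filled map*

$$F=\begin{cases}\pi&\text{off }Y,\\ S_i\circ\Phi\circ e_i^{-1}&\text{on }e_i(\mathcal C),\\ g&\text{elsewhere in }Y.\end{cases}$$

By (a) and (b), $F$ is Lipschitz, $|F-\pi|=O(d)$, and

$$F(e_i(D^-))=D_i.\tag{4}$$

By (d), for each $x$ there is $x'$ with

$$F(x')=\pi(x),\qquad|x'-x|=O(\operatorname{dist}(x,Y^c)).\tag{5}$$

In particular, $F$ is $O(1)$-open at every point off $Y$ at which $\pi$ is.

Suppose also that $\Phi$ has the analogous property:

$$\text{each }x\in\mathcal C\text{ is within }O(\operatorname{dist}(x,\partial\mathcal C))\text{ of some }x'\text{ with }\Phi(x')=\pi(x).\tag{6}$$

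Then

$$F\text{ is }O(1)\text{-open at each }x\in Y\text{ that is not interior to a cell.}\tag{7}$$

Indeed, a small neighbourhood of $x$ meets at most one cell, and then $x$ lies on its boundary. For $y$ near $F(x)$, property (c) gives a $g$-preimage $x_1$ within $O(|y-F(x)|)$ of $x$. If $x_1$ lies in the cell, (6) replaces it by an $F$-preimage within $O(|x_1-x|)$ of it.

**Proposition 3.2.** *For every sufficiently large $K$ there is a Lipschitz map $\Phi:\mathcal C\to\mathbb R^n$ that agrees with $\pi$ on $D^-\cup\partial\mathcal C$, satisfies (6), and is $L$-open at all interior points for some $L$.*

*Proof.* Let $Y=\operatorname{int}\mathcal C\setminus D^-$, on which $d\le100$. Among the pairs $(p,h)$ with $h\in2^{\mathbb Z}$ and $\pi(p)\in h\mathbb Z^n$, take

- the *inner sites*, for which $97h\le d(p)\le203h$;
- the *rim sites*, for which $h\le4$, $p$ lies in the collar, and $|\pi(p)|=K-h$.

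We claim that they form a site system whose type does not depend on $K$. Property (S1) follows from the bounded multiplicity of $\pi$. To check (S2), let $c=\pi(p)$ and $10h\le|y-c|\le11h$.

For an inner site, lift $y$ to $\hat y$ in the cube about $p$. Choose $h'\in2^{\mathbb Z}$ with $100h'\le d(\hat y)<200h'$. Move $\hat y$ a distance $2h'$ towards $c$, and round to $h'\mathbb Z^n$. This gives an inner site $(p',h')$ with

$$|\pi(p')-y|\le\tfrac52h',\qquad|\pi(p')-c|\le|y-c|-\tfrac32h'.\tag{8}$$

Since $h/2\le h'\le2h$, the segment from $p$ to $p'$ is a route of type $(\alpha)$.

For a rim site with $h\le2$, round the coordinates of $c$ towards zero to $2h\mathbb Z$. This gives a rim site of scale $2h$ within distance $h$. The segment to it is a route of type $(\beta)$.

For a rim site with $h=4$, there is a tile in whose coordinates $c$ has $x_n=4$ and all other coordinates at most $20$ in absolute value. Then $|y|\le64$ in these coordinates, and by reflection we may suppose $x_1(y)\ge0$. Lift $y$ to the body of the tentacle, where $3\le d(\hat y)\le100$. The preceding rounding gives an inner site satisfying (8). The polygonal path

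$$p,\quad(-6,0,4),\quad(-6,0,-3),\quad(0,0,-3),\quad p'$$

has $d\ge1$. Its three intermediate vertices are within $26$ of $c$, so it is a route of type $(\alpha)$. This proves the claim.

Apply Proposition 3.1, in which $N$ is now independent of $K$. Sites of scale $h$ lie within $203h$ of $\partial Y$, which consists of $O(K^{n-1})$ unit faces. Therefore

$$\sum_i\varepsilon_i^n\ \lesssim\ N\sum_{h\le4}(K/h)^{n-1}(h/K)^n\ \lesssim\ \frac NK\le c_n\tag{9}$$

for large $K$. From now on constants may depend on $K$.

Identify $\mathcal C$ with $Q(0,2)$, and $Y$ with $\Sigma$, by means of $\varphi$. Since $\varphi$ has finitely many affine pieces, each $e_i$ is still affine on a cube of uniform radius in $Q(0,1)$. Lemma 2.3 applies by (b) and (9). Replace $g$ by $g\circ\Theta^{-1}$ and $e_i$ by $\Theta\circ e_i$. Properties (a)–(e) persist, and now

$$e_i(x)=q_i+\varepsilon_ix,\qquad S_i(y)=c_i+\varepsilon_iy\qquad(x\in Q(0,2)).$$

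Thus the cells are scaled by the same factor in the domain and in the range.

Let $L_0$ be a Lipschitz constant for both $\pi$ and $g$, the latter extended by $\pi$. Consider the $L_0$-Lipschitz maps $Q(0,2)\to Q(0,K+100)$ that equal $\pi$ off $\Sigma$. Filling maps this set into itself:

- The Lipschitz constant is preserved, because the two scale factors agree and the pieces match on the boundaries of the cubes $Q_i=Q(q_i,2\varepsilon_i)$.
- The range is preserved by (e), because every $D_i$ lies in $Q(0,K+100)$.

Filling is a contraction in the uniform norm, with ratio $\max\varepsilon_i$. Let $\Phi$ be its fixed point. By (5), $\Phi$ satisfies (6).

We check openness at a point $x$ with $|x|<2$. If $|x|<1$, then $\Phi=\pi$ near $x$. If $|x|=1$, then for each dyadic $h\le4$ there is a rim site within $O(h)$ of $x$ whose cubes contain $Q(\pi(x),8h)$, and we use (4). If $x\in\Sigma$ is interior to no $Q_i$, we use (7).

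Self-similarity carries these three cases, with unchanged constants, to every point that lies in only finitely many nested copies of the cell. For the remaining points, note that $x\in Q_i$ implies $\Phi(x)\in S_i(Q(0,K+100))$. By (e) and (4),

$$\Phi\big(Q(x,O(\varepsilon_i))\cap Q(0,2)\big)\supset Q(\Phi(x),\varepsilon_i).$$

Applying this in each of the infinitely many nested copies that contain $x$ gives openness at $x$. □

**Proof of Theorem 3.1.** Implicit constants now depend only on $n$ and $\lambda$.

*A map with folds.* Tile $\Omega=\{\rho>0\}$ by the maximal dyadic cubes whose side is at most a quarter of the minimum of $\rho$ on the cube. Triangulate this Whitney decomposition by coning over faces, and subdivide barycentrically. The simplices have finitely many shapes and have diameters comparable with $\rho$. On each of them $\rho$ varies by a factor of at most $5/4$. The vertices carry labels $0,\dots,n$, and each $n$-simplex has every label.

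Fix a simplex with vertices $w_0,\dots,w_n$ and barycentre $0$. At a vertex $v$ with label $l$, put

$$\pi_0(v)=F_0(v)+a\rho(v)w_l,$$

and extend affinely. For large $a=a(n,\lambda)$, the map $\pi_0$ is uniformly bi-Lipschitz on each $n$-simplex $\tau$, and

$$E_\tau:=\pi_0(\tau)\supset Q(F_0(x),\lambda\rho(x))\qquad(x\in\tau).\tag{10}$$

The Jacobian of $\pi_0$ has opposite signs on simplices with a common facet.

On positive simplices put $\pi=\pi_0$. For a negative simplex $\tau$, choose a dyadic $R_\tau$ comparable with $\rho$ and a point $o_\tau\in(R_\tau/4)\mathbb Z^n$ such that $E_\tau\subset Q(o_\tau,R_\tau/4)$. The map $\pi_0$ and Lemma 2.2(a) identify $\tau$ with the double of $Q(o_\tau,R_\tau)$ from which $\operatorname{int}E_\tau$ has been removed. Let $\pi$ on $\tau$ be the projection of this double. Off $\Omega$ put $\pi=F_0$. Then $\pi$ is Lipschitz and

$$|\pi-F_0|=O(\rho).\tag{11}$$

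Let $Y$ be $\Omega$ without the $(n-2)$-skeleton and the closed lower sheets. On $Y$ the map $\pi$ preserves orientation and is uniformly locally bi-Lipschitz, also across facets.

*A site system.* Along each new fold take rim sites as before, with $h\le R_\tau/4$ and $|\pi(p)-o_\tau|=R_\tau-h$.

In each $n$-simplex $\tau$ take also one *large site* $(p_\tau,h_\tau)$ with

$$d(p_\tau)\gtrsim\rho(p_\tau),\qquad\kappa\rho(p_\tau)\le h_\tau<2\kappa\rho(p_\tau),$$

where $\kappa$ is a large constant chosen below. Once $M$ is large, a slight shift of $p_\tau$ gives the lattice condition.

The point $p_\tau$ can be joined to the barycentres of the facets of $\tau$, and to its rim sites of scale $R_\tau/4$, by paths in $\tau$ of length $O(\rho)$ on which $d$ is comparable with $\rho$. In a positive simplex use segments. In a negative one use radial segments and the surface $|y-o_\tau|=3R_\tau/4$ of the upper sheet.

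A volume count gives (S1). For rim sites with $h<R_\tau/4$, property (S2) is proved as in Proposition 3.2. For $h=R_\tau/4$, use the large site of $\tau$. If $\kappa$ is so large that $h_\tau\ge R_\tau$, the path just described is a route of type $(\beta)$.

Now let $(p,h)$ be a large site, $c=\pi(p)$, and $10h\le|y-c|\le11h$. Set $T=22\kappa$, and apply (A2) at $p$ with $v=(y-c)/|y-c|$. Follow the resulting path $\gamma$ until the time $|y-c|-h/\lambda$, but stop earlier if $\rho$ reaches $16\rho(p)$.

The simplices met by this path have size comparable with $\rho(p)$. Their number is bounded in terms of $n,\lambda,\kappa$, and they are connected through facets. They therefore contain a route from $p$ to the large site $(p',h')$ of a simplex containing the endpoint.

By (A2) and (11), on a simplex containing $\gamma(t)$ the map $\pi$ is within $O(\rho(p))$ of $c+tv$. The constant here does not depend on $\kappa$. Fix $\kappa$ so large that this error is at most $h/(2\lambda)$. The route then projects into $Q(c,|y-c|-h/(2\lambda))$, so it has type $(\alpha)$.

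If we did not stop early, then $|y-\pi(p')|\le3h/(2\lambda)$ and $h'\ge h/(4\lambda)$. If we did, then $|y-\pi(p')|\le22h$ and $h'\ge6h$. In both cases $|y-\pi(p')|\le6h'$. We have obtained a site system whose type depends only on $n$ and $\lambda$.

*Conclusion.* Take $K$ large enough for both propositions. Apply Proposition 3.1 to this system, and fill the cells with the map $\Phi$ of Proposition 3.2. The filled map $F$ is $O(1)$-Lipschitz, and $|F-F_0|=O(\rho)$. By Lemma 2.1, it remains to show that $F$ is $O(1)$-open everywhere.

In $Y$ this follows from (7) and Proposition 3.2. In the interior of a lower sheet, $F=\pi$ is locally bi-Lipschitz. On a fold, use the rim sites and (4).

Let $x$ lie in the $(n-2)$-skeleton. Near $x$, each simplex containing $x$ is mapped by $\pi$, in a uniformly bi-Lipschitz way, onto a closed polyhedral cone at $\pi(x)$, not necessarily convex. Every facet of such a cone is covered on both sides. The boundary of their union thus has dimension at most $n-2$, so the union is all of $\mathbb R^n$. Hence $\pi$ is $O(1)$-open at $x$, and by (5) so is $F$.

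Finally, let $\rho(x)=0$ and $y=F_0(x)+tv$, with $|v|=1$ and $t$ small. Put $x_1=\gamma(t)$, with $\gamma$ from (A2). Then $\rho(x_1)\le|x_1-x|\le\lambda t$. If $\rho(x_1)=0$, then $F(x_1)=y$. Otherwise (10) gives $y\in E_\tau\subset\pi(\tau)$ for a simplex $\tau$ containing $x_1$. By (5), $y$ has an $F$-preimage within $O(t)$ of $x$. □

We first apply the theorem with a constant tolerance. Maps satisfying the two hypotheses below are the coarse quotients of $\mathbb R^n$ [15]. They include the uniform quotient maps of [2].

**Corollary 3.1.** *Let $n\ge3$ and $\delta>0$, and let $F_0:\mathbb R^n\to\mathbb R^n$ be any map such that:*

- *$|F_0(x)-F_0(x')|\le\lambda|x-x'|+\delta$ for all $x,x'$;*
- *for all $x,y$ there is $x'$ with $|x'-x|\le\lambda|y-F_0(x)|$ and $|F_0(x')-y|\le\delta$.*

*Then there is an $L$-Lipschitz quotient $F$ with $|F-F_0|\le L\delta$, where $L=L(n,\lambda)$. Conversely, every map at bounded distance from a Lipschitz quotient satisfies these hypotheses for some $\lambda$ and $\delta$.*

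*Proof.* The restriction of $F_0$ to $\delta\mathbb Z^n$ is $(\lambda+1)$-Lipschitz. Extend it coordinatewise to a Lipschitz map $F_1$, so that $|F_1-F_0|=O(\delta)$.

Given $x_0$ and a unit vector $v$, choose points $x_k$ successively with

$$|F_0(x_k)-F_0(x_0)-k\delta v|\le\delta,\qquad|x_k-x_{k-1}|\le2\lambda\delta.$$

The polygonal path through them verifies (A2) for $F_1$ and $\rho\equiv\delta$, with a larger $\lambda$ and any $T$. Theorem 3.1 applies.

For the converse, let $|F-F_0|\le\delta/2$. Take $x'=x$ if $|y-F_0(x)|\le\delta$, and otherwise take a nearest point of $F^{-1}(y)$. □

A vanishing tolerance gives an extension theorem.

**Corollary 3.2.** *Let $n\ge3$ and $1\le m\le n$, and let $Z\subset\mathbb R^n$ be closed and nonempty. The following are equivalent.*

*(i) Every Lipschitz map $Z\to\mathbb R^m$ extends to a Lipschitz quotient $\mathbb R^n\to\mathbb R^m$.*

*(ii) Some Lipschitz quotient $\mathbb R^n\to\mathbb R^m$ vanishes on $Z$.*

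*(iii) (John condition.) There is $\mu\ge1$ such that every point of $\mathbb R^n$ is the initial point of a $1$-Lipschitz path $\gamma:[0,\infty)\to\mathbb R^n$ with $\operatorname{dist}(\gamma(t),Z)\ge t/\mu$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), with an $L$-Lipschitz quotient $F$. Use Lemma 2.1 to lift a ray that leaves $F(x)$ directly away from $0$. Along the lift, $t\le|F|\le L\operatorname{dist}(\cdot,Z)$. Reparametrizing gives (iii).

Assume (iii). Extend the given map to a Lipschitz map $F_0:\mathbb R^n\to\mathbb R^m\times\{0\}\subset\mathbb R^n$, and put $\rho=\operatorname{dist}(\cdot,Z)$. Along the path from $x$ given by (iii),

$$\rho(\gamma(t))\ge\max\{t/\mu,\ \rho(x)-t\}\ge\frac{\rho(x)}{1+\mu},$$

and, for every unit vector $v$,

$$|F_0(\gamma(t))-F_0(x)-tv|\le(1+\operatorname{Lip}F_0)\,\mu\,\rho(\gamma(t)).$$

Theorem 3.1 gives a Lipschitz quotient of $\mathbb R^n$ that equals $F_0$ on $Z$. Compose it with the projection onto $\mathbb R^m$. □

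A hyperplane satisfies (iii), whereas a sphere does not. Large solution sets can also occur for many right-hand sides at once. Below, $\dim$ denotes Hausdorff dimension.

**Corollary 3.3.** *Let $n\ge3$, and let $s,t>0$ satisfy $s+t<n$. There is a Lipschitz quotient $F:\mathbb R^n\to\mathbb R^n$ such that*

$$\dim\{y:\dim F^{-1}(y)\ge s\}\ge t.$$

For $s+t>n$ no Lipschitz map has this property, by Eilenberg's inequality [7, 2.10.25].

*Proof.* Let $W$ be the set of vectors in $[1,b-2]^n$ with odd integer coordinates. For a large integer $b$ there is an injection $w:I\times J\to W$, where $I$ and $J$ are finite sets with $|I|\ge b^s$ and $|J|\ge b^t$. Let $Z$ be the Cantor set of all sums $\sum_{k\ge1}b^{-k}w(i_k,j_k)$.

In a construction cube of side $b^{-k}$, the region outside its subcubes is connected by paths of length $O(b^{-k})$ and is at distance at least $b^{-k-2}$ from $Z$. Passing outwards through these regions, and then along a ray, verifies (iii).

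Two points whose digits first differ in place $k$ are at distance comparable with $b^{-k}$. So replacing every $i_k$ by a fixed element of $I$ defines a Lipschitz map on $Z$. Its fibres have dimension $\log|I|/\log b$, and its image has dimension $\log|J|/\log b$. Extend it by Corollary 3.2. □

We return finally to the iteration (2).

**Corollary 3.4.** *For $n\ge3$ there are a linear map $f$ and a single-valued, Lipschitz, strongly monotone (hence maximal monotone) map $G$ on $\mathbb R^n$ with the following properties. Hypotheses (H0)–(H3) of [9] hold at every solution of (1), and the solution set contains a hyperplane. Every neighbourhood of a point of this hyperplane contains a nonconvergent sequence satisfying (2).*

*Proof.* By Corollary 3.2, some Lipschitz quotient $F:\mathbb R^n\to\mathbb R^n$ vanishes on a hyperplane. Let $c$ exceed its Euclidean Lipschitz constant, and put $f(x)=-cx$ and $G(x)=F(x)+cx$.

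Since $f$ is linear, every second-order model of $f+G$ equals $F$. Its inverse is pseudo-Lipschitz by (3), and the remaining hypotheses are immediate. Relation (2) reduces to $F(x_{k+1})=0$. It is therefore satisfied by any sequence that alternates between two points of the hyperplane. □
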